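# How Many Sensors Does a Deadbeat Luenberger Detection Filter Need for a Generic Two-Dimensional (2D) System?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric fault detection and isolation (FDI) for the Fornasini–Marchesini model II (FMII) ends with the choice of two constant Luenberger gains. We ask how many sensors this choice requires for a generic real system with $n$ states and $q$ outputs. The standard linear matrix inequality (LMI) design is generically feasible if and only if $n\le 2q-1$. Almost every 2D characteristic polynomial can be assigned by complex gains if and only if $n\le 4q-3$. The main result concerns real deadbeat gains. Generically they do not exist when $q<(n+3)/4$, and for all sufficiently large $n$ they do exist when $q\ge n/4+\sqrt n$. Exact convergence in finitely many steps therefore needs asymptotically half as many sensors as the LMI needs to certify stability. The proof combines modifications of vector bundles along the line at infinity with a linearization at a skew-symmetric matrix. Sensor counts for isolating several generic faults follow.

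**Index Terms:** 2D systems, Fornasini–Marchesini model, fault detection and isolation, deadbeat observer, pole assignment, LMI, Steiner bundle.

## I. Introduction

In a generic one-dimensional (1D) system, a single sensor suffices to place all the poles of a Luenberger observer. This is why the geometric approach to FDI can first factor out the unwanted faults and then treat the filter gains as routine. Baniamerian, Meskin and Khorasani [1] carried this approach over to FMII models. After factoring out an unobservability subspace, they complete the filter with two constant gains, which are to come either from deadbeat observer theory or from an LMI.

In two dimensions this last step is not routine, since the characteristic polynomial has $n(n+3)/2$ free coefficients. We therefore ask: *how many sensors do the two designs of [1] need, and which needs fewer?* One might expect the deadbeat requirement to be the more expensive. For large generic systems the opposite is true, by a factor of two.

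Bisiacco [2] showed that a deadbeat observer of unrestricted order exists exactly when the Popov–Belevitch–Hautus (PBH) matrix is right zero prime. Bisiacco and Valcher compared such observers with those of Luenberger type [3], and proved existence within an enlarged Luenberger class [4]. LMI conditions for constant gains appear in [1], [5]. Assignment of 2D characteristic polynomials has also long been studied, for instance in [6], [7]. We know of no earlier determination, exact or asymptotic, of the generic number of sensors required by constant gains in the FMII model.

Two other lines of work are close to ours.

1. For static output feedback in 1D, generic thresholds are due to Brockett and Byrnes [8] over $\mathbb C$ and to Wang [9] over $\mathbb R$. We borrow Wang's idea of linearizing where a determinant vanishes identically (see also [10]). On its own, our use of it yields about $n/3$ sensors. Reaching $n/4$ takes a further construction.
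2. A general plane curve is the determinant of a matrix of linear forms (see [11]). Choosing gains amounts to finding such a matrix with $n-q$ columns prescribed. El Mazouni, Nagaraj and Sarkar [12] prove results of this kind for particular bundles, with one or two prescribed columns. Theorem 2 gives the exact number of generic linear columns that may be prescribed.

The main contributions, all for generic systems and constant gains, are the following.

1. The LMI design has the exact threshold $n\le 2q-1$ (Theorem 1).
2. Assignment of almost every characteristic polynomial by complex gains has the exact threshold $n\le4q-3$ (Theorem 2).
3. Real deadbeat gains require $q\ge(n+3)/4$, and for large $n$ they exist once $q\ge n/4+\sqrt n$ (Theorem 3).
4. These results give sensor counts for the detection filters of [1] with $p\le q/2$ faults (Corollary 1).

Section II formulates the problems, and Section III proves the two exact thresholds. Section IV develops the tools for real deadbeat gains. Section V contains the main theorem, its application to FDI and an example. Section VI lists what remains open.

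**Notation:** $S_d$ is the space of forms of degree $d$ in $z=(z_0,z_1,z_2)$. A *linear matrix* has entries in $S_1$. A property is *generic* if it holds outside the zero set of a nonzero polynomial. Dimensions of varieties are complex dimensions. We often use the fact that a nonempty Zariski open subset of a complexified real vector space contains real points. On $\mathbb P^2$, the line $z_0=0$ is denoted by $\ell$, the cotangent bundle by $\Omega$, and the Euler characteristic by $\chi$.

## II. Preliminary Results

### A. The FMII Model and Its Detection Filters

Consider the real system

$$
\begin{aligned}
x(i+1,j+1)={}&A_1x(i,j+1)+A_2x(i+1,j)+B_1u(i,j+1)+B_2u(i+1,j)\\
&+\sum_{k=1}^p\big(L_k^1f_k(i,j+1)+L_k^2f_k(i+1,j)\big),\\
y(i,j)={}&Cx(i,j),
\end{aligned}\tag{1}
$$

where $x\in\mathbb R^n$, $y\in\mathbb R^q$, $\operatorname{rank}C=q\geq1$, and the $f_k$ are faults. Without faults, the error of a Luenberger observer with gains $D_1,D_2$ satisfies

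$$
e(i+1,j+1)=F_1e(i,j+1)+F_2e(i+1,j),\qquad F_k=A_k+D_kC. \tag{2}
$$

The detection filter of [1] for $f_1$ is such an observer for a quotient system. Let $\mathcal S^*$ be the smallest unobservability subspace containing the signatures of the other faults. Let $P$ be the projection onto $\mathbb R^n/\mathcal S^*$, and choose $H$ with $\ker HC=\mathcal S^*+\ker C$. Output injections that make $\mathcal S^*$ invariant induce a quotient triple $(\bar C,\bar A_1,\bar A_2)$ with $\bar CP=HC$. The filter state $\omega$ estimates $Px$, and the residual is $\bar C\omega-Hy$.

We study (2) first and return to the quotient in Section V.

### B. The Design Problems

The homogeneous characteristic polynomial of (2) is

$$
\phi(z)=\det(z_0I-z_1F_1-z_2F_2).
$$

It lies in the affine space of *monic* forms, those with $\phi(1,0,0)=1$. This space has dimension $n(n+3)/2$.

**Definition 1.** The gains are *deadbeat* if $\phi=z_0^n$. The system is *almost assignable* if complex gains produce every polynomial in a nonempty Zariski open set of monic forms. The *LMI design is feasible* if there are real gains and matrices $R_1,R_2>0$ with

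$$
[F_1\ \ F_2]^{\mathrm T}(R_1+R_2)[F_1\ \ F_2]<\operatorname{diag}(R_1,R_2). \tag{3}
$$

Inequality (3) is the design condition of [1, Theorem 2]. For deadbeat gains, the Cayley–Hamilton theorem gives $(z_1F_1+z_2F_2)^n=0$. The error then vanishes for $i+j\ge n$, whatever its values on $i+j=0$.

Each of the three properties is preserved when outputs are added, since the new outputs can be given zero gain.

### C. Representation as a Completion Problem

Put $m=n-q$, let the columns of $W$ be a basis of $\ker C$, and define the $n\times m$ linear matrix

$$
M(z)=(z_0I-z_1A_1-z_2A_2)W=z_0M_0+z_1M_1+z_2M_2. \tag{4}
$$

A pair $(F_1,F_2)$ arises from gains exactly when $F_kW=A_kW$ for $k=1,2$. Every linear matrix with $M_0$ of full column rank occurs in (4). To prove one of the above properties for generic systems, it therefore suffices to prove it for generic $M$.

If $q\ge2$, a generic $M$ has rank $m$ at every point of $\mathbb P^2$, because rank deficiency has codimension $q+1$. It then defines a *Steiner bundle* $\mathcal E$ of rank $q$:

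$$
0\to\mathcal O(-1)^m\xrightarrow{\,M\,}\mathcal O^n\to\mathcal E\to0. \tag{5}
$$

**Lemma 1.** If there is a real homomorphism $\mathcal O(-1)^q\to\mathcal E$ that is surjective outside $\ell$, then real deadbeat gains exist.

**Proof:** Since $H^1(\mathcal O)=0$, the homomorphism lifts to a real $n\times q$ linear matrix $G$. The square matrix $[M\ G]=z_0T-z_1T_1-z_2T_2$ is invertible outside $\ell$, so its determinant is a nonzero multiple of $z_0^n$. In particular, $T$ is invertible. The matrices $F_k=T_kT^{-1}$ satisfy $F_kW=A_kW$ and have $\phi=z_0^n$. ∎

## III. Exact Thresholds for LMI Design and Polynomial Assignment

### A. LMI-Based Design

**Theorem 1.** If $n\le2q-1$, a generic system has real gains that are deadbeat and satisfy (3). If $n\ge2q$, the LMI design is infeasible on a nonempty Euclidean open set of systems. Specifically, it is infeasible whenever

$$
A_1\Pi A_1^{\mathrm T}+A_2\Pi A_2^{\mathrm T}>2I, \tag{6}
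$$

where $\Pi$ is the orthogonal projector onto $\ker C$.

**Proof:** Write $\mathscr K=\ker C$. Suppose first that $n\le 2q-1$, so that $m<q$. Consider the decreasing sequence

$$
\mathscr V_0=\mathbb R^n,\qquad \mathscr V_{i+1}=A_1(\mathscr V_i\cap\mathscr K)+A_2(\mathscr V_i\cap\mathscr K).
$$

If its limit $\mathscr V$ is nonzero, then $u=\dim(\mathscr V\cap\mathscr K)$ satisfies $1\le u\le m$, and $\dim\mathscr V\le2u<n$. Thus $M_0,M_1,M_2$ all map some $u$-dimensional subspace into one subspace of dimension $2u$. Such pairs of subspaces depend on $u(m-u)+2u(n-2u)$ parameters, and each pair imposes $3u(n-2u)$ linear conditions on $M$. The second number exceeds the first by $u(q-u)>0$. Hence $\mathscr V=0$ generically.

Choose a complement $\mathscr K'$ of $\mathscr K$ with $\mathscr V_i=(\mathscr V_i\cap\mathscr K)\oplus(\mathscr V_i\cap\mathscr K')$ for all $i$. Let $F_k$ equal $A_k$ on $\mathscr K$ and zero on $\mathscr K'$. Then $F_k\mathscr V_i\subseteq\mathscr V_{i+1}$, so both matrices are strictly triangular in a common basis, and the gains are deadbeat. After rescaling that basis, both have norm less than $1/2$. In these coordinates (3) holds with $R_1=R_2=I$.

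Now let $n\ge2q$. Then $2m\ge n$, so (6) defines a nonempty open set. Under (6), every vector $v$ with $|v|=1$ can be written as $A_1v_1+A_2v_2$ with $v_k\in\mathscr K$ and $|v_1|+|v_2|<1$.

Suppose that (3) holds. Its diagonal blocks show that both $F_k$ are contractions for the norm $\|\cdot\|$ defined by $R_1+R_2$. Let $v$ maximize $\|v\|$ among the Euclidean unit vectors of $\mathscr K$. Since $F_k=A_k$ on $\mathscr K$,

$$
\|v\|\le\|v_1\|+\|v_2\|\le(|v_1|+|v_2|)\,\|v\|<\|v\|,
$$

a contradiction. ∎

### B. Assignment of the Characteristic Polynomial

The key example is a chain of $n$ states, measured at every fourth state and at both ends. Let $N$ be the tridiagonal matrix with

$$
N_{kk}=z_0,\qquad N_{k,k+1}=-z_1,\qquad N_{k+1,k}=-\beta_kz_2,
$$

and let

$$
J=\{j\le n: j\equiv1 \bmod 4\}\cup\{n\},\qquad |J|=\lceil(n+3)/4\rceil .
$$

Put $t=z_1z_2$ and $\mathscr P_d=S_d\cap\mathbb C[z_0,t]$, so that $\dim\mathscr P_d=\lfloor d/2\rfloor+1$. Let $\pi_k,\tau_k\in\mathscr P_k$ be the leading and trailing principal minors of $N$ of order $k$. They equal $1$ for $k=0$, and we set them to $0$ for $k<0$.

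**Lemma 2.** The following hold for generic $\beta$.

(i) Let $0\le d<n$ and $g\in\{0,1,2,3\}$. Then $\mathscr P_d$ is spanned by

$$
\pi_k\tau_{d-k},\qquad z_0\pi_k\tau_{d-k-1},\qquad t\pi_k\tau_{d-k-2},
$$

where $0\le k\le d$ and either $k=0$ or $k\equiv g \pmod 4$.

(ii) $\mathscr P_n$ is spanned by $\pi_n$ and the forms $z_0\pi_{j-1}\tau_{n-j}$ and $t\pi_{j-2}\tau_{n-j}$ with $j\in J$.

**Proof:** Spanning a fixed space is an open condition, so each spanning claim can be checked at one value of $\beta$. For $\sigma\in\{0,1\}$, we use the specialization $\beta_{\sigma+2l-1}=l$ for $l\ge1$, with all other $\beta_k$ zero. This pairs the indices $\sigma+2l-1$ and $\sigma+2l$. A principal minor on consecutive indices becomes a power of $z_0$ times the product of the factors $e_l=z_0^2-lt$ over the pairs it contains. These factors are pairwise coprime. Moreover, $\tau_{i-2}$ divides $\tau_i$ for $2\le i<n$, with a quotient of the form $z_0^2-\lambda t$.

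(i) The case $d=0$ is trivial. Otherwise take $\sigma\equiv g\pmod2$. Let $\mathscr U$ be spanned by $z_0^\sigma\tau_{d-\sigma}$ and the listed forms with $k\equiv g\pmod4$. For every $\beta$, we have $\mathscr U\subseteq z_0^\sigma\mathscr P_{d-\sigma}$. We prove equality at the specialization.

We claim that $\pi_k\mathscr P_{d-k}\subseteq\mathscr U$ for $k\equiv g$ with $0\le k\le d$, and argue by descending induction. The claim is clear if $d-k\le1$. If $d-k\ge2$, the divisibility above gives

$$
\pi_k\tau_{d-k-2}\mathscr P_2\subseteq\mathscr U .
$$

This settles the cases $d-k=2,3$. If $d-k\ge4$, then $\pi_{k+4}/\pi_k$ is the product of the factors of the pairs $(k+1,k+2)$ and $(k+3,k+4)$. It is coprime to $\tau_{d-k-2}$, which involves only indices at least $k+4$. The sum

$$
\pi_k\tau_{d-k-2}\mathscr P_2+\pi_{k+4}\mathscr P_{d-k-4}
$$

is therefore direct. By dimension it equals $\pi_k\mathscr P_{d-k}$, which proves the claim.

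If $g=\sigma$, the claim gives the desired equality. If $g=\sigma+2$, it gives the hyperplane $z_0^\sigma e_1\mathscr P_{d-\sigma-2}$, read as zero when $d<g$. The form $z_0^\sigma\tau_{d-\sigma}$ lies outside this hyperplane, because $\tau_{d-\sigma}$ omits the index $\sigma+1$. Thus $\mathscr U=z_0^\sigma\mathscr P_{d-\sigma}$ for generic $\beta$.

This space is all of $\mathscr P_d$ unless $\sigma=1$ and $d$ is even. In that case it has codimension one, and $\tau_d$ supplies the missing direction, since its coefficient of $t^{d/2}$ is, up to sign, a product of some $\beta_k$.

(ii) Take $\sigma=0$, set $z_0=1$, and put $K=\lfloor n/2\rfloor$. Divide all the forms by $\pi_n=e_1\cdots e_K$. An index $j=4i+1<n$ gives $1/e_{2i+1}$. For $i\ge1$ it also gives

$$
\frac{t}{e_{2i}e_{2i+1}}=\frac1{e_{2i+1}}-\frac1{e_{2i}}.
$$

If $K\geq1$, the index $j=n$ gives $1/e_K$ when $n$ is even, and $t/e_K=(1/e_K-1)/K$ when $n$ is odd. The span thus contains the $K+1$ independent functions $1,1/e_1,\dots,1/e_K$. ∎

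**Theorem 2.** A generic system is almost assignable if and only if $n\le4q-3$.

**Proof:** (*Only if part*) The gains have $2nq$ entries, so $2nq\ge n(n+3)/2$.

(*If part*) It suffices to find one system with $q=|J|$ for which the map $(D_1,D_2)\mapsto\phi$ has a surjective differential at zero. This condition is Zariski open in the system, and it makes the map dominant.

Take $z_0I-z_1A_1-z_2A_2=N$ with generic $\beta$, and let $C$ select the states in $J$. Write $(a_{ji})=\operatorname{adj}N$. The image of the differential is spanned by $z_1a_{ji}$ and $z_2a_{ji}$, for $j\in J$ and $1\le i\le n$. Let $\mathscr V$ be the sum of this image and $\mathbb C\det N$. The identity $(\operatorname{adj}N)N=(\det N)I$ shows that $\mathscr V$ also contains $z_0a_{ji}$ for $j\in J$. We must prove that $\mathscr V=S_n$.

The cofactors of a tridiagonal matrix are

$$
a_{j,j+w}=z_1^w\,\pi_{j-1}\tau_{n-j-w},\qquad
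a_{j,j-w}=\beta_{j-w}\cdots\beta_{j-1}\,z_2^w\,\pi_{j-w-1}\tau_{n-j}.
$$

Also,

$$
S_n=\mathscr P_n\oplus\bigoplus_{w=1}^n\big(z_1^w\mathscr P_{n-w}\oplus z_2^w\mathscr P_{n-w}\big).
$$

The forms $z_1a_{j,j+w-1}$, $z_0a_{j,j+w}$ and $z_2a_{j,j+w+1}$ are $z_1^w$ times those of Lemma 2(i), with $d=n-w$, $k=j-1$ and $g=0$. Hence $z_1^w\mathscr P_{n-w}\subseteq\mathscr V$. Reading the chain backwards, with $k=n-j$ and $g\equiv n-1\pmod4$, gives $z_2^w\mathscr P_{n-w}\subseteq\mathscr V$. Finally, $\det N$, $z_0a_{jj}$ and $z_1a_{j,j-1}$ span $\mathscr P_n$ by Lemma 2(ii). ∎

**Remark 1.** Theorem 2 does not give real gains, and it does not say whether the special polynomial $z_0^n$ is attained. The next section addresses both points.

## IV. Tools for Real Deadbeat Gains

By Lemma 1, we may replace $\mathcal E$ by any real subsheaf that agrees with it outside $\ell$. We first solve the problem when $n$ is about $3q$. We then show how to pass from a general sheaf to a general subsheaf, so that larger $n$ can be reduced to that case.

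### A. Linearization at a Skew-Symmetric Matrix

Let $m$ be odd and let $M$ be an $n\times m$ linear matrix. For constant $m\times n$ matrices $X$, put

$$
\Lambda_M(X)=XM+(XM)^{\mathrm T}.
$$

**Definition 2.** The matrix $M$ is *admissible* if $\Lambda_M$ maps onto the space of symmetric linear matrices, and some $X\in\ker\Lambda_M$ satisfies

$$
\{\operatorname{tr}(\operatorname{adj}(XM)\,Y): Y\text{ symmetric and linear}\}=S_m. \tag{7}
$$

Admissibility is unchanged when $M$ is multiplied on either side by constant invertible matrices.

**Lemma 3.** Let $m$ be odd, $n=m+q$ and $m\le2q-5$. Then a generic $M$ is admissible. If $M$ is real and admissible, every real form of degree $m$ equals $\det(XM)$ for some real $X$.

**Proof:** *Step 1: $\Lambda_M$ is generically onto.* A functional annihilating its image is a triple of symmetric matrices with $\sum_kM_k\Phi_k=0$. The triples whose common kernel has codimension $\rho\ge1$ form a variety of dimension

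$$
\rho(m-\rho)+\tfrac32\rho(\rho+1)=\rho\Big(m+\frac{\rho+3}2\Big)<\rho n .
$$

Each imposes $\rho n$ independent conditions on $M$. A generic $M$ therefore admits no such triple.

*Step 2: the kernel contains a matrix of rank $m$.* Let $Z_\rho$ consist of the pairs $(M,X)$ with $\operatorname{rank}X=\rho$ and $XM$ skew-symmetric. For fixed $X$, the product $XM_k$ ranges over a space of dimension $\rho m$, whose skew-symmetric elements form a subspace of dimension $\binom\rho2$. So $Z_\rho$ is a vector bundle over the matrices of rank $\rho$. It is irreducible, of dimension $3nm+\kappa(\rho)$, where

$$
\kappa(\rho)=\rho(m+n-\rho)-3\rho m+3\binom\rho2=\rho\Big(n-2m+\frac{\rho-3}2\Big).
$$

By Step 1, $\dim\ker\Lambda_M=\kappa(m)>0$ for generic $M$. Since $\kappa$ is convex and $\kappa(0)=0$, we have $\kappa(\rho)<\kappa(m)$ for $\rho<m$. Hence $Z_m$ projects dominantly onto the space of matrices $M$.

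*Step 3: condition (7).* This condition is open on $Z_m$, and every skew-symmetric linear matrix occurs there as $XM$. It is enough to find one such matrix whose cofactors span $S_{m-1}$.

Write $m=2a+1$. Let $Y_1,\dots,Y_m$ be an orthonormal basis of the real harmonic forms of degree $a$ on $\mathbb R^3$. Let $\Sigma(z)$ be the matrix of the infinitesimal rotation about $z$ in this basis. It is linear and skew-symmetric. For a real unit vector $z$, its eigenvalues are $0,\pm\mathrm i,\dots,\pm a\mathrm i$. Its kernel is spanned by the vector $(Y_i(z))_i$, whose length is independent of $z$. By homogeneity, $\operatorname{adj}\Sigma$ is a nonzero constant times $(Y_iY_j)$.

The products $Y_iY_j$ span a rotation-invariant subspace of $S_{2a}$. On the unit sphere, $S_{2a}$ is the sum of the pairwise inequivalent irreducible spaces of harmonics of degrees $0,2,\dots,2a$. Our subspace contains the square of the Legendre polynomial $P_a(z_0)$. The coefficients of this square on $P_0,P_2,\dots,P_{2a}$ are all positive [13], so the subspace is $S_{2a}$.

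*Step 4: real solutions.* Let $M$ be real and admissible. Since (7) is open, it holds for some real $X\in\ker\Lambda_M$. Then $XM$ is skew-symmetric of odd order, so its determinant is zero and its adjugate is symmetric. The differential of $X\mapsto\det(XM)$ at this point is

$$
X'\mapsto\tfrac12\operatorname{tr}\big(\operatorname{adj}(XM)\,\Lambda_M(X')\big),
$$

which is onto. The real image of the map thus contains a neighborhood of zero. It is also a cone, so it contains every real form of degree $m$. ∎

Let $M$ in (5) be real and admissible, and choose $X$ with $\det(XM)=z_0^m$. The kernel of $X$ has dimension $q$ and defines a real homomorphism

$$
\mathcal O^q\to\mathcal E\quad\text{that is surjective outside }\ell, \tag{8}
$$

because its cokernel is the cokernel of $XM$.

### B. Prioritary Sheaves

A torsion-free sheaf $\mathcal F$ on $\mathbb P^2$ is *prioritary* if $\operatorname{Hom}(\mathcal F,\mathcal F(-2))=0$. Fix the rank $q\ge2$. Let $\mathfrak P(d,\gamma)$ be the complex stack of prioritary sheaves of degree $d$ and Euler characteristic $\gamma$. We use the theorem of Hirschowitz and Laszlo [14]: *if $\mathfrak P(d,\gamma)$ is nonempty, it is smooth and irreducible.*

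With $\mu=d/q$, the discriminant is

$$
\Delta(d,\gamma)=\frac{(\mu+1)(\mu+2)}2-\frac\gamma q=\frac{\mu^2}2-\frac{\operatorname{ch}_2}q .
$$

It is unchanged by twisting with a line bundle.

The bundle in (5) is globally generated and has $H^0(\mathcal E(-2))=0$. It therefore belongs to $\mathfrak P(m,n)$. Variations of $M$ surject onto $\operatorname{Ext}^1(\mathcal E,\mathcal E)$, because $H^1(\mathcal E)=H^1(\mathcal O)=0$. The map $M\mapsto\mathcal E$ is thus smooth, and hence open. Two consequences follow.

- Every nonempty open substack of $\mathfrak P(m,n)$ contains the bundle of a generic $M$.
- In the range of Lemma 3, some nonempty open substack consists of bundles of admissible matrices. Each real member has a real minimal resolution (5), whose matrix is equivalent to an admissible one. It therefore admits a real map (8).

### C. Modifications Along the Line at Infinity

We first need a rank estimate. Its method, which passes from an expansion inequality to a generic block matrix, follows Huizenga [15, Section 3].

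Given integers $1\le h\le s$, put

$$
e=\lceil s/h\rceil,\qquad I=\{\lfloor is/h\rfloor:0\le i<h\}.
$$

Let $\mathscr B=\mathbb C[\epsilon]/(\epsilon^s)$, let $\mathscr A\subseteq\mathscr B$ be spanned by the $h$ monomials $\epsilon^o$ with $o\in I$, and let $\mathscr T$ be the space of polynomials of degree at most $e$.

**Lemma 4.** If $c\ge1$ and $rh/s\ge c+s$, a generic $c\times r$ matrix with entries in $\mathscr T$ maps $\mathscr A^r$ onto $\mathscr B^c$.

**Proof:** Let $\mathscr U\subseteq\mathscr A$ be a subspace. Its nonzero elements have exactly $\dim\mathscr U$ distinct orders of vanishing, all in $I$. If $o=\lfloor is/h\rfloor$ occurs, then the span $\mathscr T\mathscr U$ has elements of every order $v$ with $o\le v\le\min(o+e,s-1)$. The corresponding intervals $[v,v+1)$ cover $[is/h,(i+1)s/h)$. Hence

$$
\dim\mathscr T\mathscr U\ge(s/h)\dim\mathscr U. \tag{9}
$$

Now let $\Phi=(\Phi_1,\dots,\Phi_c)$ be a functional on $\mathscr B^c$ whose components span a space of dimension $\rho\ge1$. Consider the map

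$$
\mathscr T^c\to\mathscr A^*,\qquad \zeta\mapsto\sum_i\Phi_i(\zeta_i\,\cdot\,).
$$

If $\mathscr U$ is the annihilator of its image, every $\Phi_i$ vanishes on $\mathscr T\mathscr U$. By (9), $(s/h)\dim\mathscr U\le s-\rho$, so the map has rank at least $\rho h/s$.

Requiring $\Phi$ to annihilate the image of a $c\times r$ matrix thus imposes at least $r\rho h/s\ge\rho(c+s)$ conditions. Such functionals form a variety of dimension only $\rho(c+s-\rho)$. A generic matrix admits none. ∎

The next lemma is the main step. Vanishing theorems for a general bundle paired with a general one-dimensional sheaf are known under a divisibility hypothesis [16, Theorem 1.11]. Here the one-dimensional sheaf must be supported on $\ell$, and the rank is prescribed, so we argue directly.

**Lemma 5.** Let $d,\gamma,h$ and $s\ge1$ be integers with

$$
\Delta(d,\gamma)\ge2,\qquad \frac{3s}q\le\frac hs-\frac dq\le\frac12. \tag{10}
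$$

For every nonempty open $\mathfrak U'\subseteq\mathfrak P(d-s,\gamma-h)$, there is a nonempty open $\mathfrak U\subseteq\mathfrak P(d,\gamma)$ with the following property. Each real $\mathcal F\in\mathfrak U$ has a real subsheaf $\mathcal F'\in\mathfrak U'$ that equals $\mathcal F$ outside $\ell$.

**Proof:** Twisting by $\mathcal O(1)$ replaces $(d,h)$ by $(d+q,h+s)$ and preserves (10). We may therefore assume $1\le h\le s$. Then

$$
-q/2<d\le qh/s-3s,\qquad 6s\le q. \tag{11}
$$

We construct one exact sequence with suitable vanishing properties and then deform it.

*Step 1: the quotient sheaf.* Take $e$ and $I$ as above. Put $\delta_o=0$ for $o\in I$ and $\delta_o=1$ otherwise. On the free graded $\mathbb R[z_1,z_2]$-module with generators $b_o$ of degrees $\delta_o$, for $0\le o<s$, define

$$
z_0b_o=z_1^{\,1+\delta_o-\delta_{o+1}}b_{o+1}\quad(o<s-1),\qquad z_0b_{s-1}=0.
$$

Let $\mathcal Q$ be the associated real sheaf on $\mathbb P^2$. It has a filtration with $h$ factors $\mathcal O_\ell$ and $s-h$ factors $\mathcal O_\ell(-1)$. Thus it is supported on $\ell$, with $c_1(\mathcal Q)=s$ and $\chi(\mathcal Q)=h$.

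The two kinds of factors have the resolutions

$$
0\to\mathcal O(-1)\to\mathcal O\to\mathcal O_\ell\to0,\qquad
0\to\mathcal O(-1)^2\to\Omega(1)\to\mathcal O_\ell(-1)\to0 .
$$

Since $\Omega(1)|_\ell=\mathcal O_\ell\oplus\mathcal O_\ell(-1)$, the groups $\operatorname{Ext}^1$ from $\mathcal O$, $\Omega(1)$ and $\mathcal O(-1)$ to either factor vanish. The resolutions therefore combine into

$$
0\to\mathcal O(-1)^{2s-h}\to\mathcal H\to\mathcal Q\to0,\qquad \mathcal H=\mathcal O^h\oplus\Omega(1)^{s-h}, \tag{12}
$$

and $\operatorname{Ext}^1(\mathcal H,\mathcal Q)=0$.

*Step 2: a complementary bundle.* Put

$$
c=\max(d+s-h,0),\qquad k=\max(h-s-d,0),\qquad r=q-(2s-h)-k .
$$

By (11), $r>0$. If $c>0$, then $k=0$, and $(2s-h)h\le s^2$ gives

$$
rh/s\ge qh/s-s\ge d+2s\ge c+s. \tag{13}
$$

If $c=0$, let $\mathcal G_0=\mathcal O^r$. Otherwise choose a generic $c\times r$ matrix $\xi$ of forms of degree $e$ in $z_0,z_1$, and define $\mathcal G_0$ by

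$$
0\to\mathcal O(-e)^c\xrightarrow{(z_2I,\ \xi^{\mathrm T})}\mathcal O(1-e)^c\oplus\mathcal O^r\to\mathcal G_0\to0 .
$$

As $r>c$, the matrix $\xi$ has rank $c$ everywhere on the line $\ell'=\{z_2=0\}$. So $\mathcal G_0$ is a bundle of rank $r$ and degree $c$, and there is an exact sequence

$$
0\to\mathcal O^r\to\mathcal G_0\to\mathcal O_{\ell'}(1-e)^c\to0. \tag{14}
$$

Since $H^1(\mathcal Q(i))=0$ for $i\ge0$, the resolution identifies $\operatorname{Ext}^1(\mathcal G_0,\mathcal Q)$ with the cokernel of

$$
\xi:\ H^0(\mathcal Q)^r\to\big(H^0(\mathcal Q(e))/z_2H^0(\mathcal Q(e-1))\big)^c .
$$

Substitute $z=(\epsilon,1,0)$ and $b_o=\epsilon^o$. This becomes the map $\mathscr A^r\to\mathscr B^c$ of Lemma 4, which is onto by (13). Hence $\operatorname{Ext}^1(\mathcal G_0,\mathcal Q)=0$.

*Step 3: the numerical invariants.* The bundle $\mathcal G_0\oplus\mathcal O(-1)^k\oplus\mathcal H$ has rank $q$ and degree $d$. Its discriminant is

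$$
\frac{d^2}{2q^2}+\frac1q\Big(c\big(e-\tfrac12\big)+\frac{s-h}2-\frac k2\Big)\le\frac12+\frac32=2 .
$$

Here we used $|d|\le q$ and $c(e-\frac12)\le cs/h+c/2\le3r/2$. By (10), the Euler characteristic of this bundle is at least $\gamma$. We lower it to $\gamma$ by choosing $\mathcal G\subseteq\mathcal G_0$ with a quotient of suitable finite length supported outside $\ell$. Set

$$
\mathcal F=\mathcal G\oplus\mathcal O(-1)^k\oplus\mathcal H,\qquad
\mathcal F'=\mathcal G\oplus\mathcal O(-1)^{k+2s-h}.
$$

Then (12) yields

$$
0\to\mathcal F'\to\mathcal F\to\mathcal Q\to0. \tag{15}
$$

*Step 4: vanishing.* Let $\mathcal Y$ be the double dual of $\mathcal F$ or of $\mathcal F'$. By (12) and (14), it contains $\mathcal O(-1)^q$ with torsion quotient, and $H^0(\mathcal Y(-1))=0$. A map $\mathcal Y\to\mathcal Y(-2)$ vanishes on this subsheaf and is therefore zero. Both $\mathcal F$ and $\mathcal F'$ are thus prioritary.

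We also have

$$
\operatorname{Ext}^1(\mathcal F,\mathcal Q)=0,\qquad \operatorname{Ext}^2(\mathcal Q,\mathcal F')=0. \tag{16}
$$

In both groups $\mathcal G$ may be replaced by $\mathcal G_0$, since the two agree near $\ell$. The first equality then follows from Steps 1 and 2. The second group is dual to $\operatorname{Hom}(\mathcal F',\mathcal Q(-3))$. By (14), all summands of $\mathcal F'|_\ell$ have degree at least $-1$. The factors of $\mathcal Q(-3)$ are line bundles on $\ell$ of degree at most $-3$, so this group is zero.

*Step 5: deformation.* For torsion-free $\mathcal F$ and $\mathcal F'$, we always have $\operatorname{Hom}(\mathcal Q,\mathcal F')=0$ and, by Serre duality, $\operatorname{Ext}^2(\mathcal F,\mathcal Q)=0$.

Keep $\mathcal Q$ fixed. Let $\mathfrak Z$ be the stack of all sequences (15) with $\mathcal F\in\mathfrak P(d,\gamma)$ and $\mathcal F'$ prioritary that satisfy (16). It is nonempty by Step 4. By cohomology and base change, $\mathfrak Z$ has two descriptions:

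- It is open in a vector bundle with fibers $\operatorname{Hom}(\mathcal F,\mathcal Q)$ over an open substack of $\mathfrak P(d,\gamma)$.
- It is open in a vector bundle with fibers $\operatorname{Ext}^1(\mathcal Q,\mathcal F')$ over an open substack of $\mathfrak P(d-s,\gamma-h)$.

Both projections are therefore open. Since $\mathfrak P(d-s,\gamma-h)$ is irreducible, the preimage of $\mathfrak U'$ in $\mathfrak Z$ is nonempty. Let $\mathfrak U$ be its image in $\mathfrak P(d,\gamma)$.

For $\mathcal F\in\mathfrak U$, the surjections onto $\mathcal Q$ with kernel in $\mathfrak U'$ form a nonempty Zariski open subset of the vector space $\operatorname{Hom}(\mathcal F,\mathcal Q)$. If $\mathcal F$ is real, this subset contains a real map. Its kernel is the required subsheaf. ∎

## V. Sensor Requirements of Deadbeat Detection Filters

### A. Main Results

The lower bound uses a theorem of Charbonnel and Moreau [17, Theorem 1], specialized to $\mathfrak{gl}_n$: *the complex pairs $(F_1,F_2)$ all of whose linear combinations are nilpotent form a variety of dimension $3n(n-1)/2$.*

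**Theorem 3.** There is an absolute constant $n_0$ such that the following hold for a generic real system with $n$ states and $q\le n$ outputs.

(i) If $q<(n+3)/4$, there are no deadbeat gains, real or complex.

(ii) If $n\le\max(2q-1,\,3q-8)$, there are real deadbeat gains.

(iii) If $n\ge n_0$ and $q\ge n/4+\sqrt n$, there are real deadbeat gains.

**Proof:** (i) For each $C$, the pairs $A_k=F_k-D_kC$ that admit deadbeat gains form a constructible set of dimension at most $3n(n-1)/2+2nq$. This is less than $2n^2$ when $4q<n+3$. Letting $C$ vary, the corresponding systems lie in a proper algebraic subset.

(ii) Theorem 1 covers $n\le2q-1$. In the remaining case, discard at most one output to make $m$ odd. The new values satisfy $m\le2q-5$. Compose (8) with multiplication by $z_0$, viewed as a map $\mathcal O(-1)^q\to\mathcal O^q$, and apply Lemma 1.

(iii) It suffices to take $q=\lceil n/4+\sqrt n\rceil$. Then $b=4q-n\sim8\sqrt q$. All asymptotic statements below are for $n\to\infty$, uniformly in the index $i$.

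We connect $\mathfrak P(n-q,n)$ to $\mathfrak P(q-5,0)$ by repeated use of Lemma 5. The total drop in degree is $T=n-2q+5\sim2q$. For large $n$, we have $T\ge\lceil\sqrt q\rceil^2$, so we can write

$$
T=s_1+\dots+s_N,\qquad s_i\in\{\lceil\sqrt q\rceil,\ \lceil\sqrt q\rceil+1\}.
$$

Put $d_0=n-q$ and $d_i=d_{i-1}-s_i$, so that $d_N=q-5$. Define

$$
g(d)=\frac{d^2-d_N^2}{2q}+\eta\,(d-d_N),\qquad
\eta=\frac nT-\frac{n-5}{2q}=\frac{n(b-5)}{2qT}+\frac5{2q}\sim\frac8{\sqrt q}.
$$

Then $g(d_0)=n$ and $g(d_N)=0$. Set $\gamma_i=\lfloor g(d_i)\rfloor$ and $h_i=\gamma_{i-1}-\gamma_i$.

We check (10) at each step. For some $|\theta_i|<1$,

$$
\frac{h_i}{s_i}-\frac{d_{i-1}}q=\eta-\frac{s_i}{2q}+\frac{\theta_i}{s_i}.
$$

For large $n$, this lies between $6/\sqrt q$ and $9/\sqrt q$, and hence between $3s_i/q$ and $1/2$. Next, $\mu_i=d_i/q$ lies in $[1-5/q,\,3]$, so

$$
\Delta(d_i,\gamma_i)\ge1+\frac32\mu_i+\frac12\mu_N^2-\eta(\mu_i-\mu_N)\ge3-o(1).
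$$

Thus (10) holds throughout.

Let $\mathcal E'$ be a Steiner bundle whose matrix has size $(3q-5)\times(2q-5)$. Then $\mathcal E'(-1)$ has degree $q-5$ and Euler characteristic zero. By Lemma 3 and Section IV-B, there is a nonempty open $\mathfrak U_N\subseteq\mathfrak P(q-5,0)$ whose real members each receive a real map from $\mathcal O(-1)^q$ that is surjective outside $\ell$.

Applying Lemma 5 successively gives nonempty open substacks $\mathfrak U_i\subseteq\mathfrak P(d_i,\gamma_i)$ for $i=N-1,\dots,0$. The bundle $\mathcal E$ of a generic real system lies in $\mathfrak U_0$. We obtain real maps

$$
\mathcal O(-1)^q\to\mathcal F_N\subseteq\mathcal F_{N-1}\subseteq\dots\subseteq\mathcal F_0=\mathcal E,
$$

each surjective outside $\ell$. Lemma 1 provides the gains. ∎

We now apply these results to the detection filters of Section II-A.

**Corollary 1.** Let $2p\le q\le n$, and let $C,A_1,A_2$ and the fault signatures in (1) be generic. Each residual is decoupled from the other faults and has a nonzero transfer function from its own fault. Moreover:

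(i) The LMI design of all $p$ filters is generically feasible if and only if $q\ge(n+2p-1)/2$.

(ii) If $q<(n+6p-3)/4$, none of these filters can be made deadbeat by constant gains.

(iii) If $n-2p+2\ge n_0$ and

$$
q\ge\frac{n+6p-6}4+\sqrt{n-2p+2},
$$

all of them can be made deadbeat by real constant gains.

**Proof:** Consider the filter for $f_1$. The other signatures span a space $\mathscr L$ of dimension $\nu=2p-2$, with $\mathscr L\cap\ker C=0$. In particular, $\mathscr L$ is conditioned invariant.

The quotient by $\mathscr L$ has $n-\nu$ states and $q-\nu$ outputs. Its matrix (4) is $PM$, where $P$ is the projection modulo $\mathscr L$. This matrix is generic up to a change of basis in $\ker C$. Its restriction to $z_2=0$ has full column rank everywhere, so $(\bar C,\bar A_1)$ is observable. Hence $\mathscr L$ is an unobservability subspace, and $\mathcal S^*=\mathscr L$.

The other faults are annihilated by $P$. Whatever the gains, the transfer function from $f_1$ to the residual begins with $-HC(z_1L_1^1+z_2L_1^2)\ne0$. The three assertions now follow from Theorems 1 and 3, applied with $(n-\nu,q-\nu)$. ∎

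Table I collects the thresholds. For $p$ faults, it applies to the quotient dimensions $n-2p+2$ and $q-2p+2$.

**Table I. Least number of sensors for a generic system with $n$ states**

| Requirement on the constant gains | Sensors |
|---|---|
| LMI (3), real gains | $\lceil(n+1)/2\rceil$ |
| Almost every characteristic polynomial, complex gains | $\lceil(n+3)/4\rceil$ |
| Deadbeat, real gains, $n\ge n_0$ | between $\lceil(n+3)/4\rceil$ and $\lceil n/4+\sqrt n\rceil$ |

### B. Comparison with the Available Design Conditions

The PBH matrix is right zero prime exactly when $M(1,z_1,z_2)$ has full column rank everywhere. This is generic for $q\ge2$. For $2\le q<(n+3)/4$, a generic system therefore has a deadbeat observer in the sense of [2], but no deadbeat Luenberger gains. In this range, the deadbeat observer of [1, Corollary 3] cannot be obtained merely by selecting the two gains of the quotient filter.

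In the other direction, for large $n$ and $n/4+\sqrt n\le q\le n/2$, a generic system satisfying (6) has real deadbeat gains although the LMI is infeasible.

This second gap reflects a distinction that [1] makes between its two finite unobservable subspaces. One is defined by the coefficients of the powers of $z_1A_1+z_2A_2$, and the other by the individual products of $A_1$ and $A_2$. Deadbeat behavior constrains only the coefficients of the powers of $z_1F_1+z_2F_2$, within which products may cancel. The LMI forces all long products of $F_1$ and $F_2$ to be small.

*Illustrative Example.* Let $n=5$ and $q=2$, so that $n=4q-3$. Let $C$ measure the first and last states, and take

$$
A_1=2\begin{bmatrix}0&1&0&0&0\\0&0&1&0&0\\0&0&0&1&0\\0&0&0&0&1\\0&0&0&0&0\end{bmatrix},\qquad
A_2=2\begin{bmatrix}0&0&0&0&0\\0&0&0&0&0\\0&-4&0&0&0\\0&0&1&0&0\\0&0&0&1&0\end{bmatrix}.
$$

The left side of (6) is $4\operatorname{diag}(1,1,17,1,1)$, so the LMI is infeasible.

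Choose $D_1=0$, and let the only nonzero entry of $D_2$ be $(D_2)_{21}=4$. After rescaling $z_1$ and $z_2$, this is the chain of Section III-B with $\beta=(2,-4,1,1)$. At $z_0=1$, its minors include

$$
\pi_2=1-2t,\quad \pi_4=1+t+2t^2,\quad \tau_2=1-t,\quad \tau_4=1+2t-4t^2,\quad \pi_5=1 .
$$

The last equality shows that the gains are deadbeat.

Each of the triples $(1,\tau_4,\pi_4)$, $(\tau_4,t\tau_2,\pi_4)$ and $(\pi_4,t\pi_2,\tau_4)$ is linearly independent. These are the spanning conditions in degrees five and four in the proof of Theorem 2, and those in lower degrees hold automatically. The gain-to-polynomial map is thus a submersion at these gains. By the implicit function theorem and the openness of (6), every nearby real system has real deadbeat gains and an infeasible LMI.

## VI. Conclusions

For generic FMII systems, real constant deadbeat gains require $n/4+O(\sqrt n)$ sensors. The LMI design requires $\lceil(n+1)/2\rceil$, and assignment of almost every characteristic polynomial by complex gains requires $\lceil(n+3)/4\rceil$. The same counts apply to the quotient systems of geometric FDI with generic fault signatures.

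We have not computed $n_0$, and we do not know whether the term $\sqrt n$ can be replaced by a constant. The lower bound concerns exact deadbeat behavior, so it does not exclude asymptotic stabilization with fewer sensors. Structured subclasses, such as Roesser models, are not generic and would need a separate analysis.
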